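\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{Def}[teor]{Definition}
\newtheorem{rem}[teor]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cdf}{\mathsf{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\boldsymbol{\Phi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\E\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[TAP free energies with correlated fields]{On the REM approximation of TAP free energies with correlated Gaussian fields.}
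\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kistler, Schmidt and Sebastiani solved the nonlinear REM-like models which arise when the local fields of different TAP-solutions are taken to be independent. We replace independence by an arbitrary Gaussian correlation. Their Boltzmann-Gibbs and Parisi principles hold for all functionals of their class if and only if the field is extremal, i.e.\ its expected maximum agrees to leading order with that of independent variables. For smooth concave functionals in low temperature and nonnegative correlations, the REM value of the free energy already forces the one-step Derrida-Ruelle structure, provided that the effective one-site potential is not affine and the optimal law of the fields has nonzero mean. For affine potentials this is false. Finally, for nonnegative correlations, all Laplace functionals factorize asymptotically if and only if the maximum of the field has the same Gumbel limit as in the independent case.
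\end{abstract}

\maketitle

\section{Introduction}

Evaluated at a critical point, the Thouless-Anderson-Palmer free energy \cite{TAP}, TAP for short, of the Sherrington-Kirkpatrick (SK) model is a nonlinear functional of the empirical measure of the local fields. Kistler, Schmidt and Sebastiani \cite{KSS} replace these fields by independent variables, as in Derrida's Random Energy Model (REM). They obtain a Boltzmann-Gibbs principle, a Parisi principle, Poisson-Dirichlet weights and a two-valued overlap. The aim of this paper is to determine how much independence these results need.

Within Gaussian dependence, we give a necessary and sufficient condition for the two principles. They hold for all functionals precisely when the field is \emph{extremal} in the sense of Chatterjee \cite{C}. No tree structure, and no condition on the sign or decay of the correlations, is required. For every field, extremal or not, the free energy lies between two REM formulas.

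We then turn to the Gibbs measure of a concave functional in low temperature. For a linear Hamiltonian, extremality does not determine its structure: the sum of two REMs is extremal, and has three overlap values. We show that the nonlinearity excludes such behaviour. Suppose that the correlations are nonnegative, the functional is smooth, its effective one-site potential is not affine, and the optimal law of the fields has nonzero mean. Then the REM value of the free energy implies one-step replica symmetry breaking (1RSB) with Poisson-Dirichlet statistics. In low temperature this covers the SK-TAP functional on the branching random walk and on the planar free field, for all external fields outside a discrete set. A last theorem characterizes the nonnegatively correlated fields which behave like independent ones down to order one.

The abstract models go back to Bolthausen and Kistler \cite{BK1,BK2}. The principles of \cite{KSS} were extended by Sebastiani and Schmidt \cite{SS} to trees with finitely many levels, and Kistler and Sebastiani \cite{KS} treat linear functionals of the empirical measure on finite nonhierarchical structures. These works solve a prescribed correlation structure, also where the answer is not that of the REM. Here the structure is arbitrary, and we ask when the answer is that of the REM. For the linear Hamiltonian, the level sets of extremal fields were counted by Chatterjee, Dembo and Ding \cite{CDD}. In the same linear setting, Poisson-Dirichlet statistics were proved for hierarchical fields by Bovier and Kurkova \cite{BoKu} and for specific log-correlated fields by Arguin and Zindy \cite{AZ1,AZ2}, by perturbing a decomposition of the field into scales. Our argument uses no such decomposition.

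Section \ref{sk} recalls the TAP functional and introduces the fields. Section \ref{model} contains the model and the results, and Section \ref{proofs} the proofs. The results quoted from the literature are stated in the Appendix.

\section{SK, TAP, and correlated fields.}\label{sk}

Fix an inverse temperature $\beta>0$ and an external field $h\in\R$, and write $\nu(v)=\int v\,d\nu$. As explained in \cite[Section 2]{KSS}, a TAP-solution whose local fields have empirical measure $\nu$ has free energy $\Phi(\nu(g^2))+\nu(f_1)$, where
\begin{equation}\label{tap}
\begin{gathered}
\Phi(q)=\tfrac{\beta^2}{4}(1-q^2),\qquad g(x)=\tanh(h+\beta x),\\
f_1(x)=\log\cosh(h+\beta x)-\tfrac{\beta}{2}\,x\tanh(h+\beta x).
\end{gathered}
\end{equation}
The extensive cavity dynamics adds the empirical mean of $f_2(y)=\varepsilon\log\cosh y$, evaluated on fresh independent disorder.

We label the solutions by finite sets $A_N$ with
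\[
N^{-1}\log|A_N|\longrightarrow\theta\in(0,\infty).
\]
In \cite{KSS}, $\theta=\log2$. A \emph{field} is a centered Gaussian vector $(X_\alpha)_{\alpha\in A_N}$ with unit variances and arbitrary correlations $R_{\alpha\alpha'}=\E X_\alpha X_{\alpha'}$, which may depend on $N$. We write $R\ge0$ if all the \emph{entries} of $R$ are nonnegative. Set
\[
w_N=\E\max_{\alpha\in A_N}X_\alpha,\qquad \theta_-=\liminf_{N\to\infty}\frac{w_N^2}{2N}.
\]
Since $w_N^2\le2\log|A_N|$, we have $\theta_-\le\theta$.

\begin{Def}
The field is \emph{extremal} if $\theta_-=\theta$.
\end{Def}

By the Sudakov-Fernique inequality, a field is extremal if its off-diagonal correlations vanish uniformly. Strongly correlated examples are the Gaussian branching random walk and the planar discrete Gaussian free field in the bulk of a box \cite{BDG}, both normalized to unit variance. These two satisfy $R\ge0$.

\section{Extremal fields in TAP: definition, and main results.}\label{model}

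Let $\gamma_d$ be the standard Gaussian measure on $\R^d$, let $\gamma=\gamma_1$, and let $\cdf$ be the distribution function of $\gamma$. We denote relative entropy by $\Ent(\cdot\mid\cdot)$, and shorten $\Ent(\nu)=\Ent(\nu\mid\gamma_d)$ for a probability measure $\nu$ on $\R^d$. Let $\LL$ be the space of Borel functions $v$ on $\R^2$ with $\gamma_2(e^{\lambda|v|})<\infty$ for all $\lambda$. Throughout, $g$ and $f_1$ are functions of the first coordinate $x$, and $f_2$ is a function of the second coordinate $y$.

\begin{Def}\label{def}
Let $\Phi:[0,1]\to\R$ be continuous, $g$ Borel with $|g|\le1$, and $f_1,f_2\in\LL$. The associated \emph{functional} is
\[
\G[\nu]=\Phi(\nu(g^2))+\nu(f_1)+\nu(f_2).
\]
Let $(X_{\alpha,i})_{\alpha\in A_N}$, $i\le N$, be independent copies of the field, and let the $Y_{\alpha,i}$ be i.i.d.\ standard Gaussians, independent of these copies. The Hamiltonian is
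\[
H_N(\alpha)=N\G[L_\alpha],\qquad L_\alpha=\frac1N\sum_{i=1}^N\delta_{(X_{\alpha,i},Y_{\alpha,i})}.
\]
\end{Def}

Every Borel probability measure on a Polish space is a Borel image of $\gamma$. Hence the models of \cite{KSS} are contained in the case where $R$ is the identity matrix. Definition \ref{def} also admits the unbounded function $f_1$ of \eqref{tap}. The partition function, free energy and Gibbs measure are
\[
Z_N=\sum_{\alpha\in A_N}e^{H_N(\alpha)},\qquad F_N=\frac1N\log Z_N,\qquad \mathcal G_N(\alpha)=\frac{e^{H_N(\alpha)}}{Z_N}.
\]
The REM formula with complexity $t\ge0$ is
\[
\FF(t)=\sup\big\{\G[\nu]-\Ent(\nu)+t:\ \Ent(\nu)\le t\big\},
\]
the supremum being over probability measures on $\R^2$.

\begin{teor}[Boltzmann-Gibbs principle]\label{teo1}
For every field and every functional, almost surely,
\begin{equation}\label{sandwich}
\FF(\theta_-)\le\liminf_{N\to\infty}F_N\le\limsup_{N\to\infty}F_N\le\FF(\theta).
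\end{equation}
Moreover, the following are equivalent.
\begin{itemize}
\item[a)] The field is extremal.
\item[b)] $F_N\to\FF(\theta)$ almost surely, for every functional.
\item[c)] $F_N\to\FF(\theta)$ almost surely, whenever $\Phi(q)=-q^2$, $g=\tanh$, $f_2=0$ and $f_1$ is bounded and continuous.
\end{itemize}
\end{teor}

The functionals in c) satisfy all the assumptions of \cite{KSS}. Thus extremality is exactly the condition under which \cite[Theorem 3.1]{KSS} remains true.

Call the functional \emph{concave} if $\Phi$ is concave and $C^1$. For $q\in[0,1]$ and $m\in(0,1]$ we then set
\begin{gather*}
u_q=\Phi'(q)g^2+f_1,\qquad Z^{q,m}=\gamma_2\big(e^{m(u_q+f_2)}\big),\qquad
d\nu^{q,m}=\frac{e^{m(u_q+f_2)}}{Z^{q,m}}\,d\gamma_2,\\
P(q,m)=\Phi(q)-q\Phi'(q)+\frac1m\big(\log Z^{q,m}+\theta\big).
\end{gather*}

\begin{teor}[Parisi principle]\label{teo2}
For a concave functional, the supremum defining $\FF(\theta)$ has a unique maximizer $\bar\nu$. Put
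\[
\bar q=\bar\nu(g^2),\qquad \bar m=\max\{m\in(0,1]:\ \Ent(\nu^{\bar q,m})\le\theta\}.
\]
Then $\bar\nu=\nu^{\bar q,\bar m}$ and $\FF(\theta)=P(\bar q,\bar m)=\min P$. Consequently,
\begin{equation}\label{parisi}
\lim_{N\to\infty}F_N=\min_{q,m}P(q,m)\qquad\text{almost surely}
\end{equation}
holds for all concave functionals if and only if the field is extremal.
\end{teor}

The duality is that of \cite{KSS}; the new statement is the last one. As there, \emph{low temperature} means $\bar m<1$, in which case $\Ent(\bar\nu)=\theta$. We call $u=u_{\bar q}$ the \emph{effective potential}.

Let $\alpha^1,\alpha^2,\dots$ be independent samples from $\mathcal G_N$, let $\langle\cdot\rangle$ be the average over them, and put $R_{jl}=R_{\alpha^j\alpha^l}$. The \emph{1RSB array} with parameter $m$ is $(\one\{J_j=J_l\})_{j,l\ge1}$, where the $J_j$ are conditionally independent samples from weights with the Poisson-Dirichlet law $\mathrm{PD}(m,0)$.

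\begin{teor}[Onset of Derrida-Ruelle cascades]\label{teo3}
Consider a concave functional in low temperature, and a field for which \eqref{parisi} holds for this one functional; for instance, any extremal field.
\begin{itemize}
\item[i)] Suppose that $f_2$ is non-constant and $C^1$ with bounded derivative. Then the ranked Gibbs weights converge in law to $\mathrm{PD}(\bar m,0)$.
\item[ii)] Suppose that $R\ge0$, that $g,f_1,f_2$ are $C^1$ with bounded derivatives ($f_2=0$ is allowed), and that
\begin{equation}\label{nondeg}
u\text{ is not affine},\qquad \int x\,d\bar\nu\ne0 .
\end{equation}
Then, under $\E\langle\cdot\rangle$, the array $(R_{jl})$ converges in law to the 1RSB array with parameter $\bar m$.
\end{itemize}
\end{teor}

In ii) no perturbation of the Hamiltonian is used. The pure states are clusters of configurations with correlation $1-o(1)$. Clusters cannot be avoided, since duplicating every configuration preserves extremality.

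\begin{rem}\label{affine}
The first condition in \eqref{nondeg} cannot be dropped. Following the reducible models of \cite{BK3}, let $X_{(a,b)}=(X'_a+X''_b)/\sqrt2$ for $a,b\le e^{\theta N/2}$, with independent standard summands. This field is extremal and $R\ge0$. Take $\Phi=f_2=0$ and $f_1(x)=\beta x$ with $\beta>\sqrt{2\theta}$. The Gibbs measure is a product of two independent REM Gibbs measures, each with parameter $\bar m=\sqrt{2\theta}/\beta$. Hence $R_{12}=1/2$ with limiting probability $2\bar m(1-\bar m)$.

We do not know to what extent $R\ge0$ and the second condition in \eqref{nondeg} can be relaxed.
\end{rem}

The abstract overlap is $q_N(\alpha,\alpha')=N^{-1}\sum_{i}g(X_{\alpha,i})g(X_{\alpha',i})$. Let $\bar q_0=\bar\nu(g)^2$.

\begin{prop}[Overlap concentration]\label{overlap}
Under the assumptions of Theorem \ref{teo3} ii),
\[
\lim_{N\to\infty}\av{\big(q_N(\alpha^1,\alpha^2)-\bar q_0-(\bar q-\bar q_0)R_{12}\big)^2}=0 .
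\]
In particular the law of the overlap converges to $\bar m\,\delta_{\bar q_0}+(1-\bar m)\,\delta_{\bar q}$.
\end{prop}

These results do not locate the top energies to order one. For that we have a second criterion. Write $\bX_\alpha=(X_{\alpha,i})_{i\le N}$ and $\bY_\alpha=(Y_{\alpha,i})_{i\le N}$.

\begin{teor}[Asymptotic independence]\label{teo4}
If $R\ge0$, the following are equivalent.
\begin{itemize}
\item[a)] For every $\tau>0$, $\ \PP\big(\max_\alpha X_\alpha\le\cdf^{-1}(1-\tau/|A_N|)\big)\to e^{-\tau}$.
\item[b)] With the supremum over all Borel functions $\psi:\R^{2N}\to[0,1]$,
\[
\lim_{N\to\infty}\sup_\psi\Big|\,\E\prod_{\alpha\in A_N}\psi(\bX_\alpha,\bY_\alpha)-\prod_{\alpha\in A_N}\E\,\psi(\bX_\alpha,\bY_\alpha)\Big|=0 .
\]
\end{itemize}
\end{teor}

For constants $c_N$, the joint Laplace functional of $\sum_\alpha\delta_{H_N(\alpha)-c_N}$ and $Z_Ne^{-c_N}$ is an expectation of the form in b). So under a), every limit in law which this pair has for independent fields carries over with the same centering, for any Hamiltonian of Definition \ref{def}. Condition a) holds for example for stationary sequences satisfying Berman's condition \cite{Be}.

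\subsection{SK vs.\ correlated REM-TAP} For the functional which motivates the model, the outcome is as follows.

\begin{cor}\label{corsk}
Take the functional \eqref{tap} with $f_2=\varepsilon\log\cosh$, $\varepsilon\ge0$, and an extremal field. Then \eqref{parisi} holds. In low temperature, moreover:
\begin{itemize}
\item[i)] if $\varepsilon>0$, the ranked Gibbs weights converge in law to $\mathrm{PD}(\bar m,0)$;
\item[ii)] if $\varepsilon=0$ and $R\ge0$, the conclusions of Theorem \ref{teo3} ii) and Proposition \ref{overlap} hold for all $h$ outside a discrete set, which contains $0$ and depends only on $\beta$ and $\theta$.
\end{itemize}
For $\varepsilon=0$, the system is in low temperature if $\beta>2\sqrt{2\theta}$ and $h$ is large enough.
\end{cor}

\section{Proofs.}\label{proofs}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$. By the Borel-Cantelli lemma, it then holds almost surely for all large $N$.

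\subsection{The Boltzmann-Gibbs principle: proof of Theorem \ref{teo1}.}

The upper bound is the first moment argument of \cite{BK1,KSS}, which does not involve the correlations.

\begin{lem}\label{upper}
Let $\psi\in\LL$ and let $C\subset\R$ be closed. Almost surely,
\[
\limsup_{N\to\infty}\frac1N\log\sum_{\alpha:\,L_\alpha(\psi)\in C}e^{H_N(\alpha)}
\le\sup_{\Ent(\nu)\le\theta,\ \nu(\psi)\in C}\big\{\G[\nu]-\Ent(\nu)+\theta\big\}.
\]
The supremum is attained unless it is over the empty set.
\end{lem}

\begin{proof}
Let $\bv=(g^2,f_1+f_2,\psi)$, and let $I$ be its rate function \eqref{cramer}. We have $H_N(\alpha)=N(\Phi(z_1)+z_2)$ with $z=L_\alpha(\bv)$. By Chernoff's bound and a union bound, w.o.p.\ all the points $L_\alpha(\bv)$ lie in a fixed compact set $K\subset[0,1]\times\R^2$.

Fix $\delta>0$. By Cram\'er's upper bound and Markov's inequality, each $z\in K$ has a neighborhood which w.o.p.\ contains none of these points if $I(z)>\theta$, and at most $e^{N(\theta-I(z)+\delta)}$ of them otherwise. We may assume that $\Phi(z_1)+z_2$ varies by at most $\delta$ on this neighborhood. Cover $K\cap\{z_3\in C\}$ by finitely many such neighborhoods of its points, and let $\delta\downarrow0$. The supremum is attained because $I$ has compact sub-levels and \eqref{cramer} is a minimum.
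\end{proof}

For the lower bound, the second moment estimate of \cite{KSS} is not available. We replace it by the following technical lemma. For $R\ge0$ it follows from Neeman's inequality (Theorem \ref{neeman}) and Gaussian concentration. To allow both signs, we combine the heat flow approach to noise stability \cite{MN,N,El} with Talagrand's positivity principle.

\begin{lem}\label{hit}
There is a universal sequence $\epsilon_n\to0$ with the following property. Consider a field on at most $e^n$ points with expected maximum $w$, and let $\bX_\alpha\in\R^d$, $d\le n$, be formed from $d$ independent copies of it. If $S\subset\R^d$ is Borel and $\gamma_d(S)\ge e^{-w^2/2}$, then
\[
\E\min_\alpha\dist(\bX_\alpha,S)\le\epsilon_n\sqrt n .
\]
\end{lem}

\begin{proof}
We may assume $\gamma_d(S)<1$. With $G\sim\gamma_d$ and $0\le t<1$, set
\[
p(t,x)=\PP(x+\sqrt{1-t}\,G\in S),\qquad \chi(t,x)=\sqrt{1-t}\;\cdf^{-1}(p(t,x)).
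\]
Then $\chi(0,0)\ge-w$. For a unit vector $e$,
\[
\sqrt{1-t}\;\partial_ep=\E\big[(e\cdot G)\one\{x+\sqrt{1-t}\,G\in S\}\big]\le\cdf'(\cdf^{-1}(p)),
\]
because among events of probability $p$ the expectation is largest for a half-space. This is the gradient bound of Bakry and Ledoux \cite{BL}. Together with $\partial_tp+\frac12\Delta p=0$, it gives
\begin{equation}\label{pde}
|\nabla\chi|\le1,\qquad \partial_t\chi+\tfrac12\Delta\chi=-\frac{\chi}{2(1-t)}\big(1-|\nabla\chi|^2\big).
\end{equation}

Let $B_\alpha$ be Brownian motions in $\R^d$, jointly Gaussian with
\begin{equation}\label{bm}
\E\,B_{\alpha,i}(t)B_{\alpha',j}(s)=\one\{i=j\}\,R_{\alpha\alpha'}\min(s,t),
\end{equation}
so that we can take $\bX_\alpha=B_\alpha(1)$. Fix $\eta\in(0,1)$. Let $X$ be a copy of the field, and let $\pi$ and $K=K(\eta)$ be as in Theorem \ref{positivity}, with $B,X,\pi$ independent. Put $b=\sqrt n/\eta$, $t_*=1-1/n$, and
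\begin{gather*}
\chi_\alpha=\chi(t,B_\alpha(t)),\qquad \xi_\alpha=\chi_\alpha+\sqrt{1-t}\,X_\alpha,\\
\varphi(t)=\frac1b\,\E\log\sum_\alpha e^{b\xi_\alpha+\pi_\alpha},\qquad 0\le t\le t_*.
\end{gather*}
Since $\pi$ is centered and $\E e^{\pi_\alpha}\le e^K$, Jensen's inequality gives
\begin{equation}\label{softmax}
\E\max_\alpha\xi_\alpha\le\varphi(t)\le\E\max_\alpha\xi_\alpha+(n+K)/b .
\end{equation}
In particular $\varphi(0)\ge0$.

Let $\langle\cdot\rangle_t$ average over independent $\alpha,\alpha'$ with weights proportional to $e^{b\xi_\alpha+\pi_\alpha}$. Write $\nabla_\alpha=\nabla\chi(t,B_\alpha(t))$ and $c_\alpha=1-|\nabla_\alpha|^2\in[0,1]$. We apply It\^o's formula. By \eqref{pde} the stochastic integrands are bounded and the drift grows at most linearly, so that
\[
\varphi'(t)=-\frac{\av{c_\alpha\chi_\alpha}_t}{2(1-t)}-\frac{\av{X_\alpha}_t}{2\sqrt{1-t}}
+\frac b2\av{|\nabla_\alpha|^2-R_{\alpha\alpha'}\nabla_\alpha\cdot\nabla_{\alpha'}}_t .
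\]
Split $X_\alpha=c_\alpha X_\alpha+|\nabla_\alpha|^2X_\alpha$. Gaussian integration by parts in $X$ gives
\[
\av{|\nabla_\alpha|^2X_\alpha}_t=b\sqrt{1-t}\;\av{|\nabla_\alpha|^2(1-R_{\alpha\alpha'})}_t .
\]
Symmetrizing in $\alpha,\alpha'$, we arrive at
\[
\varphi'(t)=-\frac{\av{c_\alpha\xi_\alpha}_t}{2(1-t)}+\frac b4\av{R_{\alpha\alpha'}|\nabla_\alpha-\nabla_{\alpha'}|^2}_t .
\]
By Theorem \ref{positivity}, applied conditionally on $B$ and $X$, the last term is at least $-b\eta^2$. Next, $\max_\alpha\xi_\alpha$ is a $1$-Lipschitz function of a standard Gaussian vector, so its variance is at most one. Hence
\[
\av{c_\alpha\xi_\alpha}_t\le\E\big(\max_\alpha\xi_\alpha\big)_+\le\varphi(t)_++1 .
\]
Thus $\varphi'(t)\ge-\frac1{2(1-t)}-\eta\sqrt n$ whenever $\varphi(t)\le0$. Integrating from the last time at which $\varphi\ge0$, we get $\varphi(t_*)\ge-\frac12\log n-\eta\sqrt n$. Now use \eqref{softmax}, the bound $w\le\sqrt{2n}$, and the fact that $\max_\alpha\chi_\alpha$ also has variance at most one. At time $t_*$ this yields
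\begin{equation}\label{negpart}
\E\big(\max_\alpha\chi_\alpha\big)_-\le2\eta\sqrt n+\tfrac12\log n+K+\sqrt2+1 .
\end{equation}

The median of $|G|$ is at most $\sqrt{2n}$. If $r=\dist(x,S)>\sqrt2$, Gaussian isoperimetry therefore gives
\[
p(t_*,x)\le\PP(|G|\ge r\sqrt n)\le\cdf\big(-(r-\sqrt2)\sqrt n\big).
\]
So $\dist(x,S)\le\sqrt2+\chi(t_*,x)_-$ for every $x$. Take the $\alpha$ which maximizes $\chi_\alpha$ at time $t_*$. By independence of increments, $\E|B_\alpha(1)-B_\alpha(t_*)|\le1$ for this $\alpha$. By \eqref{negpart},
\[
\E\min_\alpha\dist(\bX_\alpha,S)\le2\eta\sqrt n+\tfrac12\log n+K(\eta)+5 .
\]
As $\eta$ is arbitrary, the Lemma follows.
\end{proof}

To pass from one configuration to exponentially many, we test against an independent copy of the field, in the spirit of \cite{CDD}.

\begin{lem}\label{count}
Let $\bv=(g^2,f_1)$, let $\rho$ be a probability measure on $\R$ with $\kappa=\Ent(\rho)<\theta_-$, and let $0<\delta<\theta_--\kappa$. Then, w.o.p.,
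\[
\#\{\alpha:\ |L_\alpha(\bv)-\rho(\bv)|\le4\delta\}\ge e^{N(\theta_--\kappa-\delta)} .
\]
\end{lem}

\begin{proof}
Put $\lambda=(\theta+2)/\delta$. By truncation, followed by approximation in measure, there is a bounded Lipschitz function $\tilde\bv$ with $\gamma(e^{\lambda|\bv-\tilde\bv|})\le2$. Chernoff's bound with a union bound, and the entropy inequality \eqref{entineq}, give respectively
\begin{equation}\label{approx}
\max_\alpha L_\alpha(|\bv-\tilde\bv|)\le\delta\quad\text{w.o.p.},\qquad \rho(|\bv-\tilde\bv|)\le\delta .
\end{equation}
Let
\[
S=\Big\{x\in\R^N:\ \Big|\frac1N\sum_i\tilde\bv(x_i)-\rho(\tilde\bv)\Big|<\delta\Big\}.
\]
By Cram\'er's lower bound, $\gamma_N(S)\ge e^{-N\kappa-o(N)}$. For small $\eta>0$ set $s=\sqrt{2(\theta_--\kappa-\eta)}$ and $S'=S\times[s\sqrt N,\infty)$. For large $N$,
\[
\gamma_{N+1}(S')\ge e^{-N(\theta_--\eta)-o(N)}\ge e^{-w_N^2/2}.
\]
Let $X'$ be a further independent copy of the field, and apply Lemma \ref{hit} with $n=\lceil(\theta+2)N\rceil$. By Gaussian concentration, w.o.p.\ some $(\bX_\alpha,X'_\alpha)$ is within distance $\eta\sqrt N$ of $S'$. In that case
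\[
\max_{\alpha\in\Lambda}X'_\alpha\ge(s-\eta)\sqrt N,\qquad\text{where }\Lambda=\{\alpha:\dist(\bX_\alpha,S)\le\eta\sqrt N\}.
\]
The set $\Lambda$ is independent of $X'$. So the probability that this happens while $|\Lambda|<e^{N(\theta_--\kappa-\delta)}$ is at most
\[
\exp N\big(\theta_--\kappa-\delta-\tfrac12(s-\eta)^2\big)\le e^{-N(\delta-\eta-s\eta)},
\]
which is exponentially small if $\eta$ is small. Finally, every $\alpha\in\Lambda$ satisfies $|L_\alpha(\tilde\bv)-\rho(\tilde\bv)|\le\delta+\eta\,\mathrm{Lip}(\tilde\bv)\le2\delta$ for small $\eta$. We conclude by \eqref{approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
The upper bound in \eqref{sandwich} is Lemma \ref{upper} with $C=\R$. If $\theta_-=0$, the lower bound is the law of large numbers for a single configuration.

Let $\theta_->0$ and take $\nu$ with $\Ent(\nu)<\theta_-$. Its marginals $\nu_1,\nu_2$ satisfy $\Ent(\nu_1)+\Ent(\nu_2)\le\Ent(\nu)$. Apply Lemma \ref{count} to $\nu_1$, with $2\delta<\theta_--\Ent(\nu)$. Given the $X_{\alpha,i}$, the configurations counted there satisfy $|L_\alpha(f_2)-\nu(f_2)|<\delta$ independently of each other, each with probability at least $e^{-N(\Ent(\nu_2)+\delta)}$. By Chebyshev's inequality, w.o.p.\ at least $\frac12e^{N(\theta_--\Ent(\nu)-2\delta)}$ of them do so. Letting $\delta\downarrow0$, we obtain
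\[
\liminf_{N\to\infty}F_N\ge\G[\nu]-\Ent(\nu)+\theta_-\qquad\text{almost surely.}
\]
If $\Ent(\nu)=\theta_-$, apply this to $(1-s)\nu+s\gamma_2$, use the convexity of $\Ent$, and let $s\downarrow0$. This proves \eqref{sandwich}, and with it a) $\Rightarrow$ b) $\Rightarrow$ c).

Assume c). Let $\rho$ be the Gaussian law with mean $\sqrt{2\theta}$ and variance one, so that $\Ent(\rho)=\theta$. As in \eqref{approx}, choose a bounded Lipschitz $\tilde v$ with $\rho(|x-\tilde v|)\le\delta$ and, w.o.p., $\max_\alpha L_\alpha(|x-\tilde v|)\le\delta$. Take $f_1=\beta\tilde v$ with $\beta>0$. By Gaussian concentration, $\max_\alpha L_\alpha(x)-w_N/\sqrt N\to0$ almost surely. Testing $\FF(\theta)$ with $\rho\otimes\gamma$, we find
\[
\beta(\sqrt{2\theta}-\delta)-1\le\FF(\theta)=\lim_{N\to\infty}F_N\le\theta+\beta(\sqrt{2\theta_-}+\delta).
\]
Divide by $\beta$, and let $\beta\to\infty$ and then $\delta\downarrow0$. This gives $\theta\le\theta_-$.
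\end{proof}

\subsection{The Parisi principle: proof of Theorem \ref{teo2}.}

A maximizer $\bar\nu$ exists by Lemma \ref{upper}. It is unique since $\G$ is concave and $\Ent$ is strictly convex. For $\Ent(\nu)\le\theta$ and $m\in(0,1]$,
\begin{equation}\label{dual}
\begin{aligned}
\nu(u_q+f_2)+\theta-\Ent(\nu)&\le\nu(u_q+f_2)+\frac{\theta-\Ent(\nu)}m\\
&=\frac1m\big(\log Z^{q,m}+\theta-\Ent(\nu\mid\nu^{q,m})\big).
\end{aligned}
\end{equation}
By concavity, $\G[\nu]\le\Phi(q)-q\Phi'(q)+\nu(u_q+f_2)$, with equality if $\nu(g^2)=q$. Hence $\FF(\theta)\le\inf P$.

Compare $\bar\nu$ with $(1-s)\bar\nu+s\nu$, use the convexity of $\Ent$, divide by $s$ and let $s\downarrow0$. This shows that $\bar\nu$ also maximizes $\nu(u_{\bar q}+f_2)-\Ent(\nu)$ on $\{\Ent\le\theta\}$.

The map $m\mapsto\Ent(\nu^{\bar q,m})$ is continuous and tends to zero as $m\downarrow0$. So $\bar m$ is well defined, and either $\bar m=1$ or $\Ent(\nu^{\bar q,\bar m})=\theta$. In both cases \eqref{dual} with $(q,m)=(\bar q,\bar m)$ is an equality at $\nu=\nu^{\bar q,\bar m}$. This measure is therefore the only maximizer of the left-hand side. It follows that $\bar\nu=\nu^{\bar q,\bar m}$ and $\FF(\theta)=P(\bar q,\bar m)$. The last assertion follows from Theorem \ref{teo1}, because the functionals in c) are concave. \qed

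\subsection{The limiting Gibbs measure: proof of Theorem \ref{teo3}.}

The assumption \eqref{parisi} enters only through its consequence
\begin{equation}\label{conc}
\av{|L_\alpha(\psi)-\bar\nu(\psi)|}\longrightarrow0\qquad\text{for every }\psi\in\LL .
\end{equation}
To see this, apply Lemma \ref{upper} with $C=\{z:|z-\bar\nu(\psi)|\ge\delta\}$. By uniqueness of $\bar\nu$, the supremum there is strictly smaller than $\FF(\theta)=\lim F_N$. So $\mathcal G_N\{\alpha:L_\alpha(\psi)\in C\}\to0$ almost surely. By Chernoff's bound and a union bound, $\E\max_\alpha L_\alpha(\psi)^2$ is bounded in $N$, and \eqref{conc} follows.

From \eqref{conc} we derive identities of Ghirlanda-Guerra type \cite{GG}.

\begin{lem}\label{gg}
Let $K_{jl}=\one\{\alpha^j=\alpha^l\}$ in case i), and $K_{jl}=R_{jl}$ in case ii). For every $n\ge1$ and all non-random functions $W=W_N(\alpha^1,\dots,\alpha^n)$ with $|W|\le1$,
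\begin{equation}\label{ggid}
n\,\av{WK_{1,n+1}}=\av{W\Big(\sum_{l=1}^nK_{1l}-\bar m\Big)}+o(1).
\end{equation}
In case ii), furthermore,
\begin{equation}\label{square}
\av{R_{12}\big(u'(X_{\alpha^1,1})-u'(X_{\alpha^2,1})\big)^2}\longrightarrow0 .
\end{equation}
\end{lem}

\begin{proof}
Consider case ii). Let $\psi$ be a $C^1$ function of $x$ with $\psi$ and $\psi'$ bounded. The derivative of $H_N(\alpha)$ with respect to $X_{\alpha,i}$ is
\[
\partial_iH_N(\alpha)=u'(X_{\alpha,i})+\big[\Phi'(L_\alpha(g^2))-\Phi'(\bar q)\big](g^2)'(X_{\alpha,i}).
\]
By \eqref{conc}, the second term vanishes in mean under $\E\langle\cdot\rangle$, uniformly in $i$. Gaussian integration by parts gives
\begin{multline*}
\av{W\,(x\psi-\psi')(X_{\alpha^1,i})}\\
=\av{W\psi(X_{\alpha^1,i})\Big(\sum_{l=1}^nR_{1l}\,\partial_iH_N(\alpha^l)-nR_{1,n+1}\,\partial_iH_N(\alpha^{n+1})\Big)} .
\end{multline*}
The first marginal of $\bar\nu$ is proportional to $e^{\bar mu}\gamma$, so that $\bar\nu(x\psi-\psi')=\bar m\,\bar\nu(\psi u')$. Define
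\[
Q^\psi_{1l}=\frac{R_{1l}}N\sum_{i=1}^N\psi(X_{\alpha^1,i})\,u'(X_{\alpha^l,i}).
\]
Averaging over $i$ and using \eqref{conc}, we obtain
\begin{equation}\label{master}
\bar m\,\bar\nu(\psi u')\,\av W=\av{W\Big(\sum_{l=1}^nQ^\psi_{1l}-nQ^\psi_{1,n+1}\Big)}+o(1).
\end{equation}

First take $\psi=1$. By \eqref{conc}, $Q^\psi_{1l}$ may be replaced by $\bar\nu(u')R_{1l}$. Since $\bar m\,\bar\nu(u')=\bar\nu(x)\ne0$, we can divide by $\bar\nu(u')$, and \eqref{ggid} follows. In particular $\av{R_{12}}\to1-\bar m$.

Next take $n=1$ and $W=1$. Then \eqref{master} reads
\[
\av{Q^\psi_{12}}\longrightarrow(1-\bar m)\,\bar\nu(\psi u').
\]
This extends to $\psi=u'$ by approximation in $L^1(\bar\nu)$, using \eqref{conc} and the boundedness of $u'$. By symmetry between the sites and \eqref{conc}, the left-hand side of \eqref{square} equals
\[
2\,\bar\nu(u'^2)\,\av{R_{12}}-2\,\av{Q^{u'}_{12}}+o(1).
\]
The two terms have the same limit, which proves \eqref{square}.

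In case i), integrate by parts in the variables $Y_{\alpha,i}$ instead, with $\psi$ a function of $y$. This gives \eqref{master} with $f_2'$ in place of $u'$ and with $Q^\psi_{1l}=\one\{\alpha^1=\alpha^l\}L_{\alpha^1}(\psi f_2')$. As $f_2$ is not constant, we can choose $\psi$ with $\bar\nu(\psi f_2')\neq0$. Use \eqref{conc} and divide by this number.
\end{proof}

The nonlinearity enters in the next lemma, through a cavity argument at one site.

\begin{lem}\label{dich}
In case ii), $\av{R_{12}(1-R_{12})}\to0$.
\end{lem}

\begin{proof}
Let $H_N^0$ be the Hamiltonian in which all the $X_{\alpha,1}$ are replaced by zero, and let $\langle\cdot\rangle_0$ be its Gibbs average. It is independent of $(X_{\alpha,1})_\alpha$. The difference $b_\alpha=H_N(\alpha)-H^0_N(\alpha)$ satisfies $|b_\alpha|\le C|X_{\alpha,1}|$, with $C$ independent of $N$. For two replicas, the density of $\langle\cdot\rangle$ with respect to $\langle\cdot\rangle_0$ is
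\[
D=e^{b_{\alpha^1}+b_{\alpha^2}}\big/\langle e^{b_\alpha}\rangle_0^2 .
\]
By the inequalities of Cauchy-Schwarz and Jensen, $\av{D^2}_0$ and $\av{D^{-1}}_0$ are at most $\gamma(e^{8C|x|})$. Hence, for every function $V\in[0,1]$ of two replicas and of the disorder,
\begin{equation}\label{contig}
\av V\le C'\big(\av V_0\big)^{1/2},\qquad \av V_0\le C'\big(\av V\big)^{1/2}.
\end{equation}

Since $R\ge0$, the integrand in \eqref{square} is nonnegative, and it is bounded. So \eqref{square} also holds under $\E\langle\cdot\rangle_0$. Under this measure, given the replicas, $(X_{\alpha^1,1},X_{\alpha^2,1})$ is a standard Gaussian pair $(Z,Z')$ with correlation $r=R_{12}\in[0,1]$. If $a_k$ are the coefficients of $u'$ in the orthonormal Hermite basis, then
\[
\E\big(u'(Z)-u'(Z')\big)^2=2\sum_{k\ge1}a_k^2(1-r^k)\ge2(1-r)\var_\gamma(u').
\]
Here $\var_\gamma(u')>0$ because $u$ is not affine. Therefore $\av{R_{12}(1-R_{12})}_0\to0$, and \eqref{contig} finishes the proof.
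\end{proof}

\begin{proof}[Proof of Theorem \ref{teo3}]
Take a subsequential limit in law of the array $(K_{jl})$. It is exchangeable and positive semidefinite, with unit diagonal. Its entries lie in $\{0,1\}$: this is trivial in case i), and is Lemma \ref{dich} in case ii). Such an array is the indicator of an equivalence relation on $\mathbb N$.

Pass to the limit in \eqref{ggid}, with $W$ a continuous function of $(K_{jl})_{j,l\le n}$. By exchangeability, given the partition of $\{1,\dots,n\}$, the element $n+1$ joins any given block of size $k$ with probability $(k-\bar m)/n$. By Theorem \ref{crp}, the limit is the 1RSB array with parameter $\bar m$. This proves ii). The second part of Theorem \ref{crp} gives i).
\end{proof}

\subsection{The limiting law of the overlap: proof of Proposition \ref{overlap}.}

By Lemma \ref{dich} there are $r_N\to0$ with $\av{\one\{r_N<R_{12}<1-r_N\}}\to0$. As all quantities are bounded, it suffices to prove convergence in probability on each of the two remaining events.

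Since $g$ is Lipschitz,
\[
\av{\one\{R_{12}\ge1-r_N\}\big(g(X_{\alpha^1,1})-g(X_{\alpha^2,1})\big)^2}_0\le Cr_N .
\]
By \eqref{contig}, the same expression vanishes under $\E\langle\cdot\rangle$. Symmetry between the sites and \eqref{conc} for $g^2$ then show that $q_N(\alpha^1,\alpha^2)-\bar q\to0$ in probability on $\{R_{12}\ge1-r_N\}$.

For pairs with $R_{\alpha\alpha'}\le r_N$ we use a first moment bound. The function $\ell=\log(d\bar\nu/d\gamma_2)$ is Lipschitz, and $\bar\nu(\ell)=\theta$ in low temperature. Let $X,X',Y,Y'$ be jointly Gaussian and standard, where $X,X'$ have correlation $r$ and all other correlations vanish. Set
\[
\Lambda(r,s)=\log\E\exp\big(\ell(X,Y)+\ell(X',Y')+s\,(g(X)g(X')-\bar q_0)\big).
\]
By dominated convergence $\Lambda$ is continuous in $r$. Hoeffding's lemma under $\bar\nu\otimes\bar\nu$ gives $\Lambda(0,s)\le s^2/2$. Fix $\delta>0$. By Chernoff's bound with $s=\pm\delta$, the probability that some pair with $R_{\alpha\alpha'}\le r_N$ satisfies
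\[
L_\alpha(\ell)\ge\theta-\frac{\delta^2}8,\qquad L_{\alpha'}(\ell)\ge\theta-\frac{\delta^2}8,\qquad|q_N(\alpha,\alpha')-\bar q_0|\ge\delta
\]
is at most
\[
2|A_N|^2\exp N\Big(-2\theta+\frac{\delta^2}4-\delta^2+\frac{\delta^2}2+o(1)\Big)\longrightarrow0 .
\]
By \eqref{conc}, two replicas satisfy the first two conditions with probability tending to one. Hence $q_N(\alpha^1,\alpha^2)-\bar q_0\to0$ in probability on $\{R_{12}\le r_N\}$. The limiting law follows from $\av{R_{12}}\to1-\bar m$. \qed

\subsection{Asymptotic independence: proof of Theorem \ref{teo4}.}

Write $M=|A_N|$. For b) $\Rightarrow$ a), let $\psi$ be the indicator of $\{N^{-1/2}\sum_ix_i\le\cdf^{-1}(1-\tau/M)\}$.

From now on assume a). Let $B_\alpha$ be Brownian motions as in \eqref{bm}, on the time interval $[0,1]$ and in any dimension $d=d_N$. Call a family of events $(E_\alpha)$ \emph{admissible with mass} $\tau\in(0,\infty)$ if each $E_\alpha$ is determined by the path $B_\alpha$, and all have the same probability $p_N$, with $Mp_N\to\tau$.

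\begin{lem}\label{sub}
Let $(E_\alpha)$ be admissible with mass $\tau$, and let $K=\sum_\alpha\one_{E_\alpha}$. Then:
\begin{itemize}
\item[1)] $\limsup_N\PP(K=0)\le e^{-\tau}$;
\item[2)] $\limsup_N\E(1-s)^K\le e^{-s\tau}$ for every $s\in(0,1)$;
\item[3)] for every $\epsilon\in(0,1)$, the probability that $E_\alpha\cap E_{\alpha'}$ occurs for some $\alpha\ne\alpha'$ with $R_{\alpha\alpha'}>\epsilon$ tends to zero.
\end{itemize}
\end{lem}

\begin{proof}
At fixed $N$, approximate the $E_\alpha$ by events which depend on finitely many dyadic increments. Theorem \ref{neeman}, applied to the complements, gives
\[
\PP(K=0)\le\PP\big(\max_\alpha X_\alpha\le\cdf^{-1}(1-p_N)\big).
\]
Now a) and monotonicity give 1).

Add one coordinate to the Brownian motions, and call its terminal value $X'_\alpha$. With $z=\cdf^{-1}(1-s)$, the events $E_\alpha\cap\{X'_\alpha>z\}$ are admissible with mass $s\tau$. Let $K'$ count those which occur. By Slepian's inequality, $\E(1-s)^K\le\PP(K'=0)$. So 2) follows from 1).

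Again by 1),
\[
\PP(K'\ge2)\le\E K'-\PP(K'\ge1)\le s\tau-1+e^{-s\tau}+o(1)\le\tfrac12s^2\tau^2+o(1).
\]
On the other hand, let $P_N$ be the probability in 3), and let $(Z,Z')$ be a standard Gaussian pair with correlation $\epsilon$. Slepian's inequality gives $\PP(K'\ge2)\ge P_N\,\PP(Z>z,Z'>z)$. As $s\downarrow0$, the last factor is $s^{2/(1+\epsilon)+o(1)}$, which is much larger than $s^2$. Hence $P_N\to0$.
\end{proof}

\begin{lem}\label{void}
If $(E_\alpha)$ is admissible with mass $\tau$, then $\PP(\text{no }E_\alpha\text{ occurs})\to e^{-\tau}$.
\end{lem}

\begin{proof}
Only the lower bound remains. By martingale representation, $\one_{E_\alpha}=M_\alpha(1)$, where
\[
M_\alpha(t)=p_N+\int_0^t\sigma_\alpha\cdot dB_\alpha\in[0,1]
\]
and $\sigma_\alpha$ is adapted to $B_\alpha$. These are martingales in the joint filtration, and their brackets satisfy
\begin{equation}\label{bracket}
|d[M_\alpha,M_{\alpha'}]|\le\tfrac12R_{\alpha\alpha'}\big(d[M_\alpha]+d[M_{\alpha'}]\big).
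\end{equation}
Fix $\delta\in(0,1)$. Let $D_\alpha\supset E_\alpha$ be the event that $M_\alpha$ reaches $\delta$. By optional stopping, $\PP(D_\alpha)=p_N/\delta$ for large $N$. Thus $(D_\alpha)$ is admissible with mass $\tau/\delta$.

We first bound $K=\sum_\alpha\one_{D_\alpha}$. Put $\lambda=-\log(1-\delta)$. Lemma \ref{sub} 2) with $s=\delta$ gives
\[
\limsup_{N\to\infty}\E\big[e^{-(\lambda K-\tau)}-1+(\lambda K-\tau)\big]\le\tau(\lambda/\delta-1).
\]
Fix $\eta>0$ and let $k=\lfloor(\tau+\eta)/\lambda\rfloor$. The integrand is nonnegative, and is at least $e^{-\eta}-1+\eta>0$ on $\{K>k\}$. Therefore
\begin{equation}\label{fewcand}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\PP(K>k)=0 .
\end{equation}

Fix $\epsilon\in(0,1)$. Inspect the configurations in the order in which their martingales first reach $\delta$, breaking ties by a fixed order. Keep a configuration if fewer than $k$ have been kept so far and its correlation with each of these is at most $\epsilon$. For $j\le k$, let $Q_j(t)=1$ as long as no $j$-th configuration has been kept. Once $\alpha_j$ has been kept as the $j$-th, let
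\[
Q_j(t)=\frac{1-M_{\alpha_j}(t)}{1-\delta}.
\]
The selection is adapted, so each $Q_j$ is a continuous martingale which starts at $1$ and has values in $[0,(1-\delta)^{-1}]$. By \eqref{bracket}, $|d[Q_j,Q_l]|\le\frac\epsilon2(d[Q_j]+d[Q_l])$ for $j\ne l$. Also $\E[Q_j](1)\le(1-\delta)^{-2}$. It\^o's formula thus gives
\[
\E\prod_{j\le k}Q_j(1)\ge1-k^2(1-\delta)^{-k}\epsilon .
\]
The product is at most $(1-\delta)^{-k}$, and it vanishes if $E_\alpha$ occurs for some kept $\alpha$. Hence
\[
\PP(E_\alpha\text{ occurs for no kept }\alpha)\ge(1-\delta)^k-k^2\epsilon\ge e^{-\tau-\eta}-k^2\epsilon .
\]
Outside $\{K>k\}$ and the event of Lemma \ref{sub} 3) for $(D_\alpha)$, every $\alpha$ for which $D_\alpha$ occurs is kept. So
\[
\liminf_{N\to\infty}\PP(\text{no }E_\alpha\text{ occurs})\ge e^{-\tau-\eta}-k^2\epsilon-\limsup_{N\to\infty}\PP(K>k).
\]
Let $\epsilon\downarrow0$, then $\delta\downarrow0$ using \eqref{fewcand}, and finally $\eta\downarrow0$.
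\end{proof}

\begin{proof}[Proof of Theorem \ref{teo4}]
Take any sequence $\psi_N$, and put $p_N=1-\E\psi_N(\bX_\alpha,\bY_\alpha)$. Along a subsequence, $Mp_N\to\tau\in[0,\infty]$, and then $(1-p_N)^M\to e^{-\tau}$. We must show that $\E\prod_\alpha\psi_N(\bX_\alpha,\bY_\alpha)\to e^{-\tau}$ as well. For $\tau=0$ this is clear, since the expectation is at least $1-Mp_N$.

Let $0<\tau<\infty$ and take $d=N+M(N+1)$. Let $\bX_\alpha$ consist of the first $N$ coordinates of $B_\alpha(1)$. Assign to each $\alpha$ its own block of $N+1$ further coordinates. From the values of $B_\alpha(1)$ on this block, form $\bY_\alpha$ and a uniform variable $U_\alpha\in[0,1]$. All these variables are independent of each other and of $(\bX_\alpha)_\alpha$. The events $E_\alpha=\{U_\alpha>\psi_N(\bX_\alpha,\bY_\alpha)\}$ are admissible with mass $\tau$, and the probability that none occurs is $\E\prod_\alpha\psi_N(\bX_\alpha,\bY_\alpha)$. Lemma \ref{void} gives the claim.

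If $\tau=\infty$, apply the previous case to $1-\frac{\tau'}{Mp_N}(1-\psi_N)\ge\psi_N$, and let $\tau'\to\infty$.
\end{proof}

\subsection{The TAP functional: proof of Corollary \ref{corsk}.}

The functional is concave, and $g,f_1,f_2$ are smooth with bounded derivatives. Also $u_q(x)\sim\beta|x|/2$ as $|x|\to\infty$, so $u$ is not affine. It remains to check, for $\varepsilon=0$, the second condition in \eqref{nondeg} and the last assertion.

Fix $\beta$. In low temperature $(\bar q,\bar m)$ solves
\begin{equation}\label{system}
\Ent(\nu^{q,m})=\theta,\qquad\nu^{q,m}(g^2)=q .
\end{equation}
Conversely, by \eqref{dual}, a solution with $m<1$ equals $(\bar q,\bar m)$. We study \eqref{system} for all $h\in\R$ and $m>0$. The substitution $z=h+\beta x$ shows that all the integrals involved are real-analytic in $(q,m,h)$. Variances and covariances below are under $\nu^{q,m}$.

We have $\partial_m\Ent(\nu^{q,m})=m\var(u_q)>0$. Since $u_q$ is unbounded above, $\nu^{q,m}(u_q)\to\infty$ as $m\to\infty$, and so does the entropy by \eqref{entineq}. The first equation therefore determines $m=m(q,h)$. Implicit differentiation gives
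\[
\frac{d}{dq}\big[\nu^{q,m(q,h)}(g^2)-q\big]=m\Phi''(q)\Big(\var(g^2)-\frac{\cov(g^2,u_q)^2}{\var(u_q)}\Big)-1\le-1 .
\]
The expression in square brackets is positive at $q=0$ and negative at $q=1$. So \eqref{system} has a unique solution, which is real-analytic in $h$ by the implicit function theorem. The corresponding mean $a(h)=\nu^{q,m}(x)$ is real-analytic too, and $a(0)=0$ by symmetry.

As $h\to\infty$, we have $u_q(x)-u_q(0)\to\beta x/2$ for every $x$, uniformly in $q$. Moreover $|u_q(x)-u_q(0)|\le2\beta|x|+\beta^2$. By dominated convergence,
\[
\Ent(\nu^{q,m})\to m^2\beta^2/8,\qquad\nu^{q,m}(x)\to m\beta/2,
\]
uniformly in $q$ and locally uniformly in $m$. Along the solution, therefore, $m\to2\sqrt{2\theta}/\beta$ and $a(h)\to\sqrt{2\theta}$. The first limit proves the last assertion. The second shows that $a$ is not identically zero, so its zeros form a discrete set. \qed

\appendix

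\section{The relative entropy.}

For $v\in\LL$ and $\Ent(\nu)<\infty$, the entropy inequality reads
\begin{equation}\label{entineq}
\nu(v)\le\Ent(\nu)+\log\gamma_2(e^v).
\end{equation}
For $\bv\in\LL^k$, Cram\'er's theorem states that $L_\alpha(\bv)$, for a single $\alpha$, satisfies a large deviation principle with speed $N$. The rate function has compact sub-levels and is given by
\begin{equation}\label{cramer}
I(z)=\min\{\Ent(\nu):\ \nu(\bv)=z\},
\end{equation}
with $\min\emptyset=\infty$; see \cite{DV,DZ}.

\section{Gaussian inequalities, and Poisson-Dirichlet identities.}

\begin{teor}[Neeman \cite{N}]\label{neeman}
Let $X$ be a field with $R\ge0$, and let $\bX_\alpha\in\R^d$ be formed from $d$ independent copies of it. For all Borel sets $S_\alpha\subset\R^d$,
\[
\PP(\bX_\alpha\in S_\alpha\text{ for all }\alpha)\le\PP\big(X_\alpha\le\cdf^{-1}(\gamma_d(S_\alpha))\text{ for all }\alpha\big).
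\]
\end{teor}

\begin{teor}[Talagrand's positivity principle; {\cite[Theorem 1]{P}}]\label{positivity}
For every $\eta>0$ there is $K=K(\eta)<\infty$ with the following property. For every correlation matrix $R$ there is a centered random vector $(\pi_\alpha)$ with $\E e^{\pi_\alpha}\le e^K$ such that, for all positive weights $(a_\alpha)$,
\[
\E\,\frac{\sum_{\alpha,\alpha'}a_\alpha a_{\alpha'}e^{\pi_\alpha+\pi_{\alpha'}}(R_{\alpha\alpha'})_-}{\big(\sum_\alpha a_\alpha e^{\pi_\alpha}\big)^2}\le\eta^2 .
\]
\end{teor}

In \cite{P}, $\pi=v\sum_{p\ge1}2^{-p}x_pg_p$, where the $x_p$ are uniform on $[0,1]$, the $g_p$ are centered Gaussian with covariance $(R_{\alpha\alpha'})^p$, and all are independent. It is proved there that $\{R_{\alpha\alpha'}\le-\epsilon\}$ has mean weight at most $\epsilon$, for some $v$ which depends only on $\epsilon$. The form above follows with $\epsilon=\eta^2/2$ and $K=v^2$.

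\begin{teor}[{\cite[Chapters 2 and 3]{Pi}}]\label{crp}
Let $0<m<1$. The partition of $\mathbb N$ obtained by sampling from $\mathrm{PD}(m,0)$ weights is characterized by the following rule: given its restriction to $\{1,\dots,n\}$, the element $n+1$ joins each block of size $k$ with probability $(k-m)/n$, and otherwise starts a new block.

Moreover, random ranked weights converge in law, coordinatewise, if and only if the partitions sampled from them converge in law.
\end{teor}

\end{document}
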